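# A Transposition Theorem for Prox-Regular Variational Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square linear system is uniquely solvable exactly when its transpose is. We determine how far this principle extends to the variational condition $u\in Lx+N_S(x)$ in $\mathbb R^n$. If $S$ is prox-regular (for instance, any closed convex set), the condition is strongly regular if and only if the condition with $L^T$ in place of $L$ is, and the two moduli are equal. If the locally unique solution is only Hölder continuous in $u$, with exponent $\alpha>1/2$, the transposed condition has a locally unique solution with exponent $2-1/\alpha$. The threshold and the exponent are sharp even for convex sets, and a cubic surface shows that prox-regularity cannot be dropped. The same threshold governs computation. For affine problems with a convex subdifferential term, a first-order method converges locally at a dimension-free rate when $\alpha>1/2$, and no deterministic first-order method does so when $\alpha=1/2$.

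**Key words:** D-gap function, Hölder stability, Prox-regularity, Strong regularity, Variational condition

## 1. Introduction

Our subject is the variational condition

$$0\in f(x)+N_S(x),\tag{1.1}$$

where $S\subset\mathbb R^n$ is closed and $N_S$ is its normal cone in the sense of [18, Chapter 6]. Robinson [16] solved (1.1) by repeated linearization for

$$S=\{x\in P\mid h(x)\in Q\},\tag{1.2}$$

assuming polyhedral $P$ and $Q$, constraint nondegeneracy [15], and a homeomorphism condition. He left open how the subproblems should be solved and what can be done without nondegeneracy.

These questions lead to a structural one. Least-squares descent solves a nonsingular system $Lx=u$, whatever the spectrum of $L$, because $L^T$ is injective. Something similar holds for variational conditions. The gradient of the standard smooth merit function for

$$u\in Lx+N_S(x)\tag{1.3}$$

is a difference of two right-hand sides of

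$$u\in L^Tx+N_S(x);\tag{1.4}$$

see (2.8) below. Descent for (1.3) therefore depends on uniqueness in (1.4), whereas the natural hypotheses concern (1.3). Does well-posedness pass from one problem to the other?

Under the hypotheses of [16] it does. By [14] the homeomorphism condition is a sign condition on finitely many determinants, and transposition leaves these unchanged. For general prox-regular sets the two problems still have mutually transposed derivatives, a fact underlying the theory of Gfrerer and Outrata [5]. However, derivatives do not by themselves settle uniqueness. The Aubin property implies uniqueness for polyhedral sets [2] and, as Ma and Sun [10] recently proved, for $C^2$-cone reducible convex sets. But [10] also gives a convex set for which this implication fails.

We prove the following for every prox-regular $S$. Strong regularity of (1.3) and of (1.4) are equivalent, with the same modulus. Local uniqueness with Hölder exponent $\alpha>1/2$ in (1.3) gives local existence and uniqueness with exponent $2-1/\alpha$ in (1.4). No monotonicity, polyhedrality, reducibility or nondegeneracy is assumed. To our knowledge both statements are new even for general closed convex sets. The exponent cannot be improved, and uniqueness can fail at $\alpha=1/2$. Without prox-regularity, (1.3) can be strongly regular while (1.4) has three branches of solutions.

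The proof uses several older ideas. The merit function is the D-gap function of Peng [12] and of Yamashita, Taji and Fukushima [19]. Its stationary points and gradient inequalities have been studied under other hypotheses in [6, 8]. A link between stationary points for one problem and uniqueness properties of its transpose appears in the theory of sufficient matrices [1]. The use of a gradient inequality to retract a neighborhood onto a zero set is due to Łojasiewicz [9]; see also [7].

Section 2 collects the tools, and Section 3 proves the transposition theorem. Section 4 derives the threshold for dimension-free convergence, characterizes strong regularity by a gradient inequality, and returns to the subproblems of [16]. Section 5 gives the examples.

## 2. Review of stability and gap functions

This section fixes terminology, reduces prox-regular sets to convex functions, and records the properties of the gap function. Norms are Euclidean, and $B(z,R)$ is the open ball.

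Let $\Phi$ be a multifunction with $u_*\in\Phi(x_*)$, and let $0<\alpha\le1$. We call $\Phi$ *$\alpha$-stable* at $(x_*,u_*)$ if there are neighborhoods $V$ of $x_*$ and $U$ of $u_*$ such that, for each $u\in U$, the inclusion $u\in\Phi(x)$ has exactly one solution $x(u)$ in $V$, and $x(\cdot)$ is Hölder continuous on $U$ with exponent $\alpha$. This property depends only on the graph of $\Phi$ near $(x_*,u_*)$.

The case $\alpha=1$ is *strong regularity*. Its *modulus* is the infimum of the Lipschitz constants of $x(\cdot)$ on neighborhoods of $u_*$. If $f$ is $C^1$ and $T$ is a multifunction, replacing $f$ by its linearization at $x_*$ affects neither the strong regularity of $f+T$ nor its modulus; see [13] and [3, Sections 2B, 3G].

A closed set $S$ is *prox-regular* at $x_*$ for $v_*\in N_S(x_*)$ if there are $\rho\ge0$ and $\epsilon>0$ such that

$$\langle v,x'-x\rangle\le\tfrac\rho2\|x'-x\|^2\tag{2.5}$$

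whenever $x,x'\in S\cap B(x_*,\epsilon)$ and $v\in N_S(x)\cap B(v_*,\epsilon)$. Closed convex sets have this property. So does (1.2) when $P$ and $Q$ are closed and convex, $h$ is $C^2$, and the basic constraint qualification holds [18, Section 13.F]. The next lemma is a form of a known result [17].

**LEMMA 2.1.** *If* (2.5) *holds, there is a finite convex function $g$ such that the graphs of $N_S+\rho I$ and $\partial g$ agree near $(x_*,v_*+\rho x_*)$.*

*Proof.* Let $\Gamma$ be the part of the graph of $N_S$ in $B(x_*,\epsilon)\times B(v_*,\epsilon)$, and put

$$g(y)=\sup_{(x,v)\in\Gamma}\left\{\tfrac\rho2\|x\|^2+\langle v+\rho x,y-x\rangle\right\}.$$

For $(x,v)\in\Gamma$, (2.5) gives $g(x)=\frac\rho2\|x\|^2$, and hence $v+\rho x\in\partial g(x)$.

For the converse, take $a>\rho$ with $2\|v_*\|<a\epsilon$. By (2.5), $x_*$ is the only point of $S$ nearest to $x_*+v_*/a$. If $(x,v)$ is close to $(x_*,v_*)$ and $y$ is a point of $S$ nearest to $x+v/a$, it follows that $(y,v+a(x-y))\in\Gamma$. If also $v+\rho x\in\partial g(x)$, monotonicity of $\partial g$ yields $(\rho-a)\|y-x\|^2\ge0$. Thus $y=x$ and $v\in N_S(x)$. □

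From now on $g$ is a closed proper convex function and $p=(I+\partial g)^{-1}$. The map $p$ is firmly nonexpansive and is the gradient of a $C^1$ function. The map $z\mapsto(p(z),z-p(z))$ is a bijection from $\mathbb R^n$ onto the graph of $\partial g$ [18, Chapters 2, 12].

The *normal map* of a matrix $M$ is

$$M_g(z)=Mp(z)+z-p(z).$$

A point $x$ solves $u\in Mx+\partial g(x)$ exactly when $x=p(z)$ for some $z$ with $M_g(z)=u$, and then $z=x+u-Mx$. If $\|M\|\le1$,

$$\begin{aligned}\|M_g(z)-M_g(z')\|&\le2\|z-z'\|,\\ \|z-z'\|&\le\|M_g(z)-M_g(z')\|+2\|p(z)-p(z')\|.\end{aligned}\tag{2.6}$$

For $x,v\in\mathbb R^n$ and $i=1,2$, let $y_i$ attain the minimum in

$$m_i(x,v)=\min_y\left\{g(y)-\langle v,y-x\rangle+\tfrac i2\|y-x\|^2\right\}.\tag{2.7}$$

Then $y_i$ is characterized by $v_i:=v+i(x-y_i)\in\partial g(y_i)$. Put

$$\varphi=m_2-m_1,\qquad s=s(x,v)=x-y_2,\qquad z=x+v.$$

When $g$ is an indicator function, $\varphi(x,-f(x))$ is the D-gap function. The following facts are essentially those of [12, 19], with the gradient written in terms of the normal map.

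**LEMMA 2.2.** (a) *We have $y_1=p(z)$, $y_2=p(z+s)$ and $\|x-y_1\|\le2\|s\|$. The function $s$ is Lipschitzian with modulus $1$ in $x$ and $1/2$ in $v$, and it vanishes exactly when $v\in\partial g(x)$.*

(b) *We have $\frac12\|s\|^2\le\varphi\le\|s\|^2$.*

(c) *The function $\varphi$ is $C^1$, with $\nabla\varphi=(v_2-v_1,\;y_1-y_2)$. If $\|M\|\le1$ and $\theta(x)=\varphi(x,u-Mx)$, then*

$$\nabla\theta(x)=M^T(y_2-y_1)+v_2-v_1=(M^T)_g(z+s)-(M^T)_g(z),\tag{2.8}$$

*and $\nabla\theta$ is Lipschitzian with modulus $8$.*

*Proof.* The identities $y_1+v_1=z$ and $y_2+v_2=z+s$ give the formulas for $y_i$. Hence $d=y_2-y_1$ satisfies $\|d\|\le\|s\|$, and $x-y_1=s+d$. Also, $y_i$ is a firmly nonexpansive function of $x+v/i$, and $y_i+v_i/i=x+v/i$. This proves (a).

Using $y_2$ as a trial point for $m_1$ gives the lower bound in (b). Using $y_1$ as a trial point for $m_2$, together with strong convexity, gives $\varphi\le\frac12\|s+d\|^2-\|d\|^2\le\|s\|^2$.

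Finally, $m_i+\|v\|^2/(2i)$ is a Moreau envelope of $g$ evaluated at $x+v/i$. Therefore $\nabla m_i=(v_i,x-y_i)$, which gives both gradient formulas. With $v=u-Mx$, firm nonexpansiveness makes $M^Ty_i+v_i$ Lipschitzian in $x$ with modulus $(1+i^2)^{1/2}(1+1/i)$. These two moduli sum to less than $8$. □

## 3. The transposition theorem

This section proves the main result in three stages. We first bound the length of a descent sequence. We then use the limits of such sequences to obtain existence and uniqueness for the transposed problem. Last, we identify its modulus.

Let $\sigma$ be a nondecreasing function on $[0,\infty)$ that vanishes only at $0$, and assume that

$$\omega(t)=\int_0^t\frac{\tau\,d\tau}{\sigma(\tau)}<\infty\qquad(t>0).\tag{3.9}$$

For $\sigma(t)=t^\nu/\kappa$ this means $\nu<2$, and then $\omega(t)=\kappa t^{2-\nu}/(2-\nu)$. With $\theta$ as in Lemma 2.2(c), consider

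$$x_{k+1}=x_k-\tfrac18\nabla\theta(x_k),\qquad\theta_k=\theta(x_k).\tag{3.10}$$

The Lipschitz bound on $\nabla\theta$ gives $\theta_{k+1}\le\theta_k-\|\nabla\theta(x_k)\|^2/16$.

**LEMMA 3.1.** *Suppose that $\|\nabla\theta(x)\|\ge\sigma(\sqrt{\theta(x)})$ whenever $\theta(x)\le\theta_0$ and $\|x-x_0\|\le4\omega(\sqrt{\theta_0})$. Then $x_k$ converges to a zero $x_\infty$ of $\theta$, and*

$$\theta_{k+1}\le\theta_k-\tfrac1{16}\sigma(\sqrt{\theta_k})^2,\qquad\|x_k-x_\infty\|\le4\omega(\sqrt{\theta_k}).\tag{3.11}$$

*Proof.* If $\theta_k=0$, the sequence is stationary from $k$ on. Otherwise, provided the gradient inequality holds at $x_k$,

$$\|x_{k+1}-x_k\|\le\frac{2(\theta_k-\theta_{k+1})}{\sigma(\sqrt{\theta_k})}\le2\int_{\theta_{k+1}}^{\theta_k}\frac{dt}{\sigma(\sqrt t)}=4\omega(\sqrt{\theta_k})-4\omega(\sqrt{\theta_{k+1}}).$$

Summation shows inductively that the gradient inequality holds at every iterate. This gives the first part of (3.11), so $\theta_k\to0$. Summing from $k$ onward gives convergence and the second part. □

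**THEOREM 3.2.** *Let $\|L\|\le1$, $A=L^T$, $x_*=p(z_*)$ and $u_*=A_g(z_*)$. Suppose that $\sigma$ satisfies* (3.9) *and that, for some $R\in(0,\infty]$,*

$$\|L_g(z)-L_g(z')\|\ge\sigma(\|z-z'\|)\qquad(z,z'\in B(z_*,R)).\tag{3.12}$$

*Let $\delta>0$ satisfy $8\omega(3\delta)+9\delta\le R$. Then there is a continuous function $X$ on $B(u_*,2\delta)$ with $u\in AX(u)+\partial g(X(u))$. For $z,z'\in B(z_*,\delta)$ we have $p(z)=X(A_g(z))$ and*

$$\|p(z)-p(z')\|\le4\,\omega\!\left(\tfrac12\|A_g(z)-A_g(z')\|\right).\tag{3.13}$$

*In particular, if $\sigma(t)=t^\nu/\kappa$ with $1\le\nu<2$, then $A+\partial g$ is $(2-\nu)$-stable at $(x_*,u_*)$.*

*Proof.* Put $\theta^u(x)=\varphi(x,u-Ax)$ and $W=B(x_*,\delta)\times B(u_*,2\delta)$. For $(x_0,u)\in W$, Lemma 2.2 gives $\sqrt{\theta^u(x_0)}<3\delta$.

Suppose that $\theta^u(x)\le\theta^u(x_0)$ and $\|x-x_0\|\le4\omega(3\delta)$. Then $z=x+u-Ax$ and $s=s(x,u-Ax)$ satisfy

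$$\|z-z_*\|<8\omega(3\delta)+4\delta,\qquad\|s\|\le\sqrt{2\theta^u(x)}<5\delta.$$

Both $z$ and $z+s$ therefore lie in $B(z_*,R)$. Since $A^T=L$, (2.8) and (3.12) give

$$\|\nabla\theta^u(x)\|=\|L_g(z+s)-L_g(z)\|\ge\sigma(\|s\|)\ge\sigma\big(\sqrt{\theta^u(x)}\big).$$

By Lemma 3.1, iteration (3.10) for $\theta^u$ converges from $x_0$ to a solution $X(x_0,u)$ of $u\in Ax+\partial g(x)$.

The convergence is uniform on $W$. Indeed, (3.11) gives $\theta_k\le\epsilon^2$, and hence $\|x_k-X(x_0,u)\|\le4\omega(\epsilon)$, once $k\ge144\delta^2/\sigma(\epsilon)^2$. Each iterate is continuous in $(x_0,u)$, so $X$ is continuous on $W$.

We claim that $X$ does not depend on $x_0$. Because $A_g$ is a Lipschitzian map of $\mathbb R^n$ into itself, the area formula [4, Section 3.3] shows that $A_g^{-1}(u)$ is at most countable for almost every $u$. For such a $u$, the set $X(B(x_*,\delta),u)$ is connected and lies in the countable set $p(A_g^{-1}(u))$. It is thus a single point. These $u$ are dense, so continuity proves the claim for all $u\in B(u_*,2\delta)$. We now write $X(u)$.

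If $z\in B(z_*,\delta)$ and $u=A_g(z)$, then $(p(z),u)\in W$ and $\theta^u(p(z))=0$. The iteration started at $p(z)$ does not move, so $p(z)=X(u)$. For a second point $z'\in B(z_*,\delta)$, put $u'=A_g(z')$ and run the iteration for $\theta^{u'}$ from $p(z)$. Its limit is $X(u')=p(z')$, while Lemma 2.2 gives $\sqrt{\theta^{u'}(p(z))}\le\frac12\|u-u'\|$. Thus (3.11) yields (3.13).

For the last assertion, note that $X(u_*)=x_*$. Choose neighborhoods $V$ of $x_*$ and $U$ of $u_*$ so that $x+u-Ax\in B(z_*,\delta)$ on $V\times U$ and $X(U)\subset V$. For $u\in U$, the only solution in $V$ is then $X(u)$, and (3.13) is the required Hölder estimate. □

Here is the main theorem. Stability of $M+T$ refers to the point $(x_*,Mx_*+v_*)$.

**THEOREM 3.3.** *Let $L$ be any $n\times n$ matrix and let $v_*\in T(x_*)$. Assume either that $T=N_S$ with $S$ closed and prox-regular at $x_*$ for $v_*$, or that $T=\partial g$ with $g$ closed, proper and convex.*

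(a) *If $L+T$ is $\alpha$-stable with $1/2<\alpha\le1$, then $L^T+T$ is $(2-1/\alpha)$-stable.*

(b) *$L+T$ is strongly regular if and only if $L^T+T$ is, and their moduli are then equal.*

(c) *If $T=\partial g$, then $(L+T)^{-1}$ is single-valued on all of $\mathbb R^n$ and Lipschitzian with modulus $\lambda$ if and only if $(L^T+T)^{-1}$ is.*

*Proof.* By Lemma 2.1 we may replace $N_S$ by $\partial g$ and $L$ by $L-\rho I$, an operation that commutes with transposition. Dividing $L$ and $g$ by a positive number multiplies both moduli by that number. We may therefore assume that $T=\partial g$ and $\|L\|\le1$. Put $A=L^T$ and $z_*=x_*+v_*$.

For (a), let $x(\cdot)$ be the local solution map of $L+\partial g$. Near $z_*$ we have $p(z)=x(L_g(z))$. By (2.6), there is a constant $C$ such that

$$\|z-z'\|\le C\|L_g(z)-L_g(z')\|^\alpha$$

near $z_*$. Theorem 3.2 applies with $\nu=1/\alpha$.

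The equivalence in (b) follows from (a). To compare moduli, let $\lambda$ exceed the modulus of $L+\partial g$. Near $z_*$ we then have $\|p(z)-p(z')\|\le\lambda\|L_g(z)-L_g(z')\|$. At any such $z$ where $p$ is differentiable, its derivative $D$ is symmetric, because $p$ is a gradient. With $J=I+(L-I)D$ we obtain $\|De\|\le\lambda\|Je\|$ for all $e$. If $Je=0$, then $De=0$ and so $e=0$. Hence $J$ is nonsingular and $\|DJ^{-1}\|\le\lambda$.

The local solution map $X$ of $A+\partial g$ is Lipschitzian and satisfies

$$X(u)=p(Z(u)),\qquad Z(u)=u+(I-A)X(u).$$

Since $A_g(Z(u))=u$ and $A_g$ takes null sets to null sets, Rademacher's theorem shows that, for almost every $u$ near $A_g(z_*)$, $X$ is differentiable at $u$ and $p$ is differentiable at $Z(u)$. The chain rule then gives $J^TX'(u)=D$, that is,

$$X'(u)=(DJ^{-1})^T.$$

Thus $X$ is Lipschitzian with modulus $\lambda$ on a ball about $A_g(z_*)$. Exchanging $L$ and $A$ completes (b).

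In (c), (3.12) holds with $R=\infty$ and $\sigma(t)=t/(1+2\lambda)$. Theorem 3.2 applies with every $\delta$, so $(A+\partial g)^{-1}$ is everywhere single-valued and Lipschitzian. The derivative bound now holds almost everywhere in $\mathbb R^n$. □

By linearization, (b) applies to the nonlinear condition (1.1). If $f$ is $C^1$ and $S$ is prox-regular at a solution $x_*$ for $-f(x_*)$, strong regularity and its modulus are unchanged when $f'(x_*)$ is transposed. Part (c) covers linear complementarity problems over every closed convex cone.

## 4. Convergence analysis

This section turns the transposition theorem into convergence results. We begin by showing that the exponent $1/2$ also marks the limit of dimension-free computation.

For $\nu\ge1$ and $\kappa>0$, let $\mathcal P(\nu,\kappa)$ consist of the problems $u\in Lx+\partial g(x)$, in any dimension, with $\|L\|\le1$ and with a solution $x_*$ such that

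$$\|L_g(z)-L_g(z')\|\ge\kappa^{-1}\|z-z'\|^\nu\qquad(z,z'\in B(z_*,1)),\tag{4.14}$$

where $z_*=x_*+u-Lx_*$. This is a quantitative form of stability with exponent $1/\nu$.

A *first-order method* is given $u$ and a starting point. In each oracle call it chooses $y\in\mathbb R^n$ and $t>0$, and receives $Ly$, $L^Ty$, $g(y)$ and $(I+t\partial g)^{-1}(y)$. One step of (3.10) takes four calls.

**THEOREM 4.1.** (a) *Let $1\le\nu<2$. There are $\delta_0,C>0$, depending only on $\nu$ and $\kappa$, such that for every problem in $\mathcal P(\nu,\kappa)$, iteration* (3.10) *with $\theta(x)=\varphi(x,u-Lx)$ and $\|x_0-x_*\|\le\delta_0$ satisfies, for $k\ge1$,*

$$\|x_k-x_*\|\le\begin{cases}Ce^{-k/C},&\nu=1,\\ Ck^{-(2-\nu)/(2\nu(\nu-1))},&1<\nu<2.\end{cases}$$

(b) *There is an absolute constant $\kappa$ with the following property. For each $\delta_0\in(0,1/4]$ and each deterministic first-order method making $N$ calls, some problem in $\mathcal P(2,\kappa)$ of dimension $2N+3$ has $\|x_*\|=\delta_0$, yet the method, started at $0$, returns a point at distance at least $\delta_0$ from every solution.*

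*Proof.* (a) All constants below depend only on $\nu$ and $\kappa$. Take $\delta$ from Theorem 3.2 with $R=1$, and put $A=L^T$ and $r=1/(2-\nu)$. By (3.13) and (2.6),

$$\|A_g(z)-A_g(z')\|\ge c\|z-z'\|^r\qquad(z,z'\in B(z_*,\delta))$$

for some $c>0$.

Let $\|x-x_*\|\le\delta/4$ and $v=u-Lx$. Then $\|z-z_*\|\le\delta/2$ and $\|s\|\le\frac32\|x-x_*\|\le3\delta/8$, so this inequality applies to $z$ and $z+s$. Moreover, $L_g(z)-L_g(z_*)=(I-L)(x-y_1)$ has norm at most $4\|s\|$. Therefore (4.14) gives

$$\|x-x_*\|\le\|x-y_1\|+\|z-z_*\|\le2\|s\|+(4\kappa\|s\|)^{1/\nu}.$$

Together with Lemma 2.2, these estimates yield

$$\|\nabla\theta(x)\|\ge c\,\theta(x)^{r/2},\qquad\|x-x_*\|\le C_1\theta(x)^{1/(2\nu)}.\tag{4.15}$$

The step from $x$ has length at most $\|s\|/4<\delta/8$.

Choose $\delta_0\le\delta/4$ with $C_1(3\delta_0/2)^{1/\nu}\le\delta/8$. Since $\theta_k\le\theta_0\le(3\delta_0/2)^2$, an iterate within $\delta/4$ of $x_*$ is in fact within $\delta/8$. Its successor is then within $\delta/4$. Thus (4.15) holds at all iterates, and

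$$\theta_{k+1}\le\theta_k-c^2\theta_k^r/16.$$

For $r=1$ the decrease is geometric. For $r>1$, convexity gives $\theta_{k+1}^{1-r}\ge\theta_k^{1-r}+(r-1)c^2/16$ as long as $\theta_{k+1}>0$. The stated rates now follow from (4.15).

(b) Let $n=2N+3$, and let $e_1,\dots,e_n$ be an orthonormal basis to be chosen later. Write $\xi_i=\langle x,e_i\rangle$. Define $Ee_i=e_{i+1}$ for $i<n$ and $Ee_n=0$, and put

$$G(t)=\sin t\,|\sin t|,\qquad\psi(x)=G(\xi_n)\sin\xi_1,$$

$$g=\tfrac14\left(\psi+\tfrac32\|\cdot\|^2\right),\qquad L=\tfrac14(E-3I),\qquad u=\tfrac14G(\delta_0)e_1.$$

The gradient of $\psi$ is Lipschitzian with modulus $3$, so $g$ is convex. Also $\|L\|\le1$. The map $\Psi=4(L+\nabla g)$ has coordinates

$$\Psi(x)=\big(G(\xi_n)\cos\xi_1,\ \xi_1,\ \dots,\ \xi_{n-2},\ \xi_{n-1}+G'(\xi_n)\sin\xi_1\big).$$

Thus $x_*=\delta_0e_n$ is a solution, and every solution has $|\xi_n|\ge\delta_0$.

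For $x,x'\in B(x_*,1)$, put $\Delta=\|\Psi(x)-\Psi(x')\|\le8$. On this ball $|\xi_1|$ and $|\xi_n|$ are less than $5/4<\pi/2$. The first two coordinates of $\Psi$ give $|G(\xi_n)-G(\xi_n')|\le C\Delta$, whence $|\xi_n-\xi_n'|\le C\sqrt\Delta$. The remaining coordinates give $\|x-x'\|\le C\sqrt\Delta$. Here $C$ denotes various absolute constants. Since $p$ is nonexpansive, $p^{-1}$ is Lipschitzian with modulus $5/2$, and $L_g=\frac14\Psi\circ p$, (4.14) holds with $\nu=2$ and an absolute $\kappa$.

We choose the basis by the usual resisting-oracle argument [11]. Fix $e_1$. Before call $k$, suppose that $e_1,\dots,e_{2k-1}$ have been chosen. Choose $e_{2k}$ so that the query $y$ lies in the span of $e_1,\dots,e_{2k}$, and choose any further orthonormal vector $e_{2k+1}$. Both $\psi$ and $\nabla\psi$ vanish on $e_n^\perp$, so

$$g(y)=\tfrac38\|y\|^2,\qquad(I+t\partial g)^{-1}(y)=y/(1+3t/4).$$

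The products $Ly$ and $L^Ty$ depend only on the vectors already chosen. After $N$ calls, choose $e_{n-1}$ so that the output lies in the span of $e_1,\dots,e_{n-1}$, and complete the basis. The output then has $\xi_n=0$. □

In the Lipschitzian case the analysis extends to nonlinear $f$ and has a converse. By Lemma 2.1 and scaling, the next theorem covers (1.1) over any prox-regular set, including degenerate sets of the form (1.2).

**THEOREM 4.2.** *Let $f$ be $C^1$ near a solution $x_*$ of $0\in f(x)+\partial g(x)$, with $\|f'(x_*)\|<1$. Put $\theta^u(x)=\varphi(x,u-f(x))$. Then $f+\partial g$ is strongly regular at $(x_*,0)$ if and only if, for some $K>0$,*

$$\sqrt{\theta^u(x)}\le K\|\nabla\theta^u(x)\|\qquad\text{for all }(x,u)\text{ near }(x_*,0).\tag{4.16}$$

*If the modulus of strong regularity is $\lambda$, any $K>1+2\lambda$ will serve.*

*Proof.* Put $L=f'(x_*)$, $A=L^T$, $v_*=-f(x_*)$ and $z_*=x_*+v_*$.

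Assume strong regularity, and take $K>K'>1+2\lambda$. Theorem 3.3(b) and (2.6) give $\|z-z'\|\le K'\|A_g(z)-A_g(z')\|$ near $z_*$. For $(x,v)$ near $(x_*,v_*)$ and $M$ near $L$, it follows that

$$\|M^T(y_2-y_1)+v_2-v_1\|\ge\left(\frac1{K'}-\|M-L\|\right)\|s\|\ge\frac{\sqrt{\varphi(x,v)}}K.\tag{4.17}$$

With $M=f'(x)$ and $v=u-f(x)$, this is (4.16).

Conversely, assume (4.16). Given $z,z'$ near $z_*$, put

$$x=p(z')+z'-z,\qquad v=z-x,\qquad u=v+f(x).$$

Then $(x,u)$ is near $(x_*,0)$. Since $v+2(x-p(z'))=z'-p(z')$, we have $y_2=p(z')$ and $s=z'-z$. Hence

$$\frac{\|z'-z\|}{\sqrt2K}\le\|\nabla\theta^u(x)\|\le\|A_g(z')-A_g(z)\|+\|f'(x)-L\|\,\|z'-z\|.$$

On a small ball the last term can be absorbed on the left. Theorem 3.2, applied to $A$ with $\nu=1$, shows that $L+\partial g$ is strongly regular. So, therefore, is $f+\partial g$. □

We now return to the method of [16]. Let $P$ and $Q$ be closed and convex, $f$ be $C^1$, and $h$ be $C^2$. With $w=(x,q)$, the multiplier form of (1.1)–(1.2) is

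$$0\in F(w)+\partial g(w),\qquad F(w)=\big(f(x)+h'(x)^Tq,\ -h(x)\big),\tag{4.18}$$

where $g(w)$ is the indicator of $P$ at $x$ plus the support function of $Q$ at $q$. Robinson's subproblem at $w'$, together with its multiplier, is

$$0\in F(w')+F'(w')(w-w')+\partial g(w).\tag{4.19}$$

His hypotheses make (4.18) strongly regular. To see this, apply [16, Theorem 2.1] to constant perturbations of $f$ and $h$, and use the multiplier formula [16, (4.21)].

**COROLLARY 4.3.** *Let* (4.18) *be strongly regular at a solution $w_*$ with modulus $\lambda$. Divide $F$ and $g$ by some $\ell>\|F'(w_*)\|$, and let $K>1+2\lambda\ell$. For $w'$ near $w_*$, iteration* (3.10) *for* (4.19)*, started at $w'$, converges to the solution of* (4.19) *near $w_*$, and*

$$\theta_{k+1}\le\left(1-\frac1{16K^2}\right)\theta_k.$$

*Proof.* After scaling, $M=F'(w')$ has norm less than $1$ for $w'$ near $w_*$. By (4.17), the gap function of (4.19) satisfies $\|\nabla\theta\|\ge\sqrt\theta/K$ on a neighborhood of $w_*$ that does not depend on $w'$. Also $\theta(w')\to0$ as $w'\to w_*$. Lemma 3.1 therefore applies with $\sigma(t)=t/K$. The limit lies within $4K\sqrt{\theta(w')}$ of $w'$, so it is the locally unique solution provided by strong regularity [13]. □

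Each step uses two projections onto $P$, two onto $Q$, and products with $F'(w')$ and its transpose. The subproblem need not be monotone.

## 5. Examples

This section shows that the threshold and the exponent in Theorem 3.3 are sharp, and that prox-regularity cannot be omitted. Subscripts on $x$ and $u$ now denote coordinates.

**EXAMPLE 5.1** (the threshold and the exponent). For $1<\nu<2$, put $r=1/(2-\nu)$ and

$$\gamma(x_1,x_2)=\max\{|x_1|^{\nu-1},|x_2|^{r-1}\}.$$

For $\nu=2$, put $\gamma=|x_1|$. Define

$$\psi(x_1,x_2)=\int_0^{x_1}\!\!\int_0^{x_2}\gamma(a,b)\,db\,da,$$

and let subscripts on $\psi$ denote partial derivatives, so that $\psi_{12}=\gamma$.

For $\nu<2$, the first term in the maximum is the larger exactly when $|x_1|>|x_2|^r$. Off the axes we therefore have

$$|\psi_{11}|\le(\nu-1)|x_1|^{\nu-2}|x_1|^{1/r}\le1,\qquad|\psi_{22}|\le(r-1)|x_2|^{2r-2}\le(r-1)\gamma^2.$$

For $\nu=2$, we have $|\psi_{11}|\le|x_2|$ and $\psi_{22}=0$. In either case $\nabla\psi$ is Lipschitzian near $0$. The graph $S\subset\mathbb R^3$ of $\psi$ is thus prox-regular at the origin, with normals $\mu(\psi_1,\psi_2,-1)$.

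Take $x_*=0$, $v_*=(0,0,-1)$ and $Lx=(x_2,0,0)$. In both (1.3) and (1.4) we have $\mu=-u_3$, which is close to $1$. The remaining equations are, respectively,

$$(u_1,u_2)=(x_2+\mu\psi_1,\ \mu\psi_2),\qquad(u_1,u_2)=(\mu\psi_1,\ x_1+\mu\psi_2).\tag{5.20}$$

Consider the first system. Its first component increases in $x_2$ with slope at least $1$. It therefore determines $x_2$ locally as a Lipschitzian function of $(x_1,u_1,\mu)$, with modulus at most $2$ in $x_1$. Substitution in $\psi_2$ gives a Lipschitzian function $\chi(x_1,u_1,\mu)$ that vanishes at $x_1=0$. By the bound on $\psi_{22}$, near the base point we have

$$\partial\chi/\partial x_1\ge\gamma/2\ge|x_1|^{\nu-1}/2$$

for almost every $x_1$. Thus $\chi$ increases by at least a constant multiple of $|x_1'-x_1|^\nu$ from $x_1$ to $x_1'>x_1$. The equation $\mu\chi=u_2$ consequently has a unique local solution, Hölder continuous with exponent $1/\nu$. Hence $L+N_S$ is $\alpha$-stable with $\alpha=1/\nu$.

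In the second system, take $\mu=1$ and $x=(0,t,0)$ with $t>0$. For $\nu<2$ this point is the solution for $u=(t^r/r,0,-1)$, so no exponent greater than $1/r=2-1/\alpha$ is possible. For $\nu=2$ all these points solve the same problem, with $u=v_*$, and uniqueness fails.

The same behavior occurs over a convex set. Let $L_0$ be the leading $2\times2$ block of $L$, and choose $\rho$ so that $\psi+\frac\rho2\|\cdot\|^2$ is convex on a closed disk $\Omega$ about $0$. In the variables $(x,y,\eta,t)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^2\times\mathbb R$, take

$$\hat S=\left\{(x,y,\eta,t)\ \middle|\ x\in\Omega,\ t\ge\psi(x)+\tfrac\rho2\left(\|x\|^2+\|y\|^2\right)\right\},$$

$$\hat L(x,y,\eta,t)=(L_0x+\eta,\ \eta,\ x-y,\ 0).$$

The base point is the origin, with normal $(0,0,0,-1)$. For left-hand side $(a,b,c,-\mu)$, eliminating $y$ and $\eta$ reduces the problem and its transpose to

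$$L_0x+\mu\nabla\psi(x)=a-b-\mu\rho c,\qquad L_0^Tx+\mu\nabla\psi(x)=a+b-\mu\rho c.$$

These are the systems in (5.20). The variables $y$, $\eta$ and $t$ are Lipschitzian functions of $x$ and the data, so all the conclusions carry over.

**EXAMPLE 5.2** (failure without prox-regularity). Let

$$S=\{x\in\mathbb R^3\mid x_2x_3=x_1^3\},\qquad x_*=0,\qquad v_*=(0,0,-1).$$

This set has the form (1.2), but the constraint gradient vanishes at the origin. Elsewhere on $S$ the normal cone is spanned by $(3x_1^2,-x_3,-x_2)$, so a normal close to $v_*$ requires $x_2\ne0$. The corresponding pairs are

$$x=(ab^2,\ b^3,\ a^3b^3),\qquad v=\mu(3a^2b,\ -a^3,\ -1),$$

with $b\ne0$. The tangent cone at the origin contains all three coordinate axes, so the only regular normal there is zero. Normals at the origin near $v_*$ are therefore limits of those just displayed. Thus the same formulas, now allowing $b=0$, describe the whole graph of $N_S$ near $(0,v_*)$, with $(a,b,\mu)$ near $(0,0,1)$.

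For $Lx=(x_2,-x_1,0)$, condition (1.3) becomes $\mu=-u_3$ and

$$(u_1,u_2)=\big(b(3\mu a^2+b^2),\ -a(\mu a^2+b^2)\big).$$

For fixed $\mu>0$ this homogeneous cubic map vanishes only at the origin, and its Jacobian determinant is $9\mu^2a^4+3b^4$. It is therefore a covering of the punctured plane. Since $(1,0)$ has exactly one preimage, it is a diffeomorphism of the punctured plane.

The resulting $x_1,x_2,x_3$ are smooth in $u$ for $(u_1,u_2)\ne0$. They are positively homogeneous in $(u_1,u_2)$ of degrees $1,1,2$, and hence Lipschitzian near $v_*$. So $L+N_S$ is strongly regular.

The transposed condition is

$$(u_1,u_2)=\big(b(3\mu a^2-b^2),\ -a(\mu a^2-b^2)\big),$$

which has the same Jacobian determinant. Nevertheless, for $u=(2t,0,-1)$ with small $t\ne0$ it has the three solutions

$$(t,t,t^2),\qquad(-t,t,-t^2),\qquad(0,-2t,0).$$

Thus $L^T+N_S$ is not strongly regular. In particular, Theorem 3.3(b) cannot be obtained from equality of Jacobian determinants alone.

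Some questions remain open. Our Hölder results concern affine $f$, and we do not know their counterpart for nonlinear $f$. We have not shown that the rate in Theorem 4.1(a) is optimal, or that (3.9) is necessary on scales finer than powers. Finally, although the constants in Theorem 3.2 do not involve $n$, its proof uses the area formula, and we do not know whether Theorem 3.3(b) holds in Hilbert space.
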